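# The Price of Best-of-Both-Worlds for Heavy-Tailed Multi-Armed Bandits with Dependent Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that best-of-both-worlds guarantees for heavy-tailed multi-armed bandits (MAB) cannot be extended from independent losses to martingale noise, and we determine what can be guaranteed instead. Suppose that every loss is non-negative with $\alpha$-th moment at most $\sigma^\alpha$, where $1<\alpha\le2$, and that one arm is better than the others by $\Delta$ in conditional mean in every round. Among algorithms with adversarial regret at most $R$, the best regret in such environments is, for large $T$ and up to logarithmic factors,
$$K\sigma^\alpha\Delta^{1-\alpha}\,T^{2-\alpha}\left(\frac{\Delta T}{R}\right)^{\frac{(\alpha-1)^2}{2\alpha-1}}.$$
With finite variance, polylogarithmic regret is therefore achievable on its own, but $\sqrt T$ adversarial regret forces regret $T^{1/6}$ at a constant gap. The lower bound holds with all parameters known, and it uses the adversarial guarantee only on bounded deterministic sequences. It rises to $\tilde\Omega(T^{1/4})$ for every algorithm that keeps both guarantees of `HTINF` (Huang, Dai and Huang, 2022). The matching algorithm, `ChordINF`, uses a regularizer whose curvature can be increased at no cost in regret.

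## 1 Introduction

We study $K$-armed bandits over $T$ rounds in which the losses satisfy only a moment bound $\mathbb E|\ell_{t,i}|^\alpha\le\sigma^\alpha$. Huang, Dai and Huang (2022) introduced the adversarial version of this problem. Their algorithm `HTINF` has adversarial regret $O(\sigma K^{1-1/\alpha}T^{1/\alpha})$. When one arm is better than the rest in every round, the same algorithm has regret $O(\sum_{i\ne i^*}(\sigma^\alpha/\Delta_i)^{1/(\alpha-1)}\log T)$. Both rates are optimal, so in their model robustness to an adversary is free.

That model draws each loss independently of the past. For bounded losses, independence can be dropped: the logarithmic bound of Tsallis-INF needs only a gap between the conditional means (Zimmert and Seldin, 2021). For heavy-tailed losses, independence also turns the moment bound into a bound that holds given the history. This is a real restriction, because heavy tails often come with volatility that is random and persistent (Cont, 2001).

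We ask whether the best-of-both-worlds property survives when the moment bound and the gap are kept and independence is removed. The answer is no, and we find the trade-off that replaces it.

**Table 1.** Best possible regret on dependent losses with a gap, for fixed $K,\sigma,\Delta$.

| Guarantee required on independent losses | Regret on dependent losses | Case $\alpha=2$ |
|---|---|---|
| None | $\tilde O(T^{2-\alpha})$ | $\mathrm{polylog}\,T$ |
| Adversarial regret $R$ | $\tilde\Theta\big(T^{2-\alpha}(T/R)^{\frac{(\alpha-1)^2}{2\alpha-1}}\big)$ | $\tilde\Theta((T/R)^{1/3})$ |
| Adversarial regret $\tilde O(T^{1/\alpha})$ | $\tilde\Theta\big(T^{2-\alpha+\frac{(\alpha-1)^3}{\alpha(2\alpha-1)}}\big)$ | $\tilde\Theta(T^{1/6})$ |
| Both guarantees of `HTINF` | $\tilde\Omega\big(T^{2-\alpha+\frac{(\alpha-1)^2}{2\alpha}}\big)$ | $\tilde\Omega(T^{1/4})$ |

### 1.1 Our Contributions

#### 1.1.1 Lower bounds

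We construct one environment with constant conditional means that is hard for every algorithm with adversarial regret at most $R$ (Theorem 4.1). On a rare event, a bad arm first appears nearly optimal and then, from a random time on, appears best. An algorithm with an adversarial guarantee is obliged to follow that arm.

The same construction gives a larger bound for algorithms that also have near-optimal stochastic regret (Theorem 4.2). These include `HTINF` and its successors.

#### 1.1.2 A matching algorithm

`ChordINF` matches Theorem 4.1 in all of $K,T,\sigma,\Delta,R$, up to logarithmic factors (Corollary 6.2). It attains the optimal power of $T$ without knowing the gap.

The algorithm is Follow-the-Regularized-Leader (FTRL) with copies of $u\ln u$ in which most of the graph is replaced by a chord. Such copies are cheap to add. When an arm's probability falls below the chord, the curved part can be restored without changing the iterate or the regret bound.

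### 1.2 Related Work

**Heavy-tailed losses.** Bubeck, Cesa-Bianchi and Lugosi (2013) found the rates for i.i.d. losses, and we use their device of hiding a mean in rare spikes. After Huang et al. (2022), best-of-both-worlds algorithms were given with unknown parameters (Chen et al., 2025) and without sign conditions on the losses (Cheng, Zhou and Ji, 2024; Zhao, Ito and Li, 2025). Shibukawa and Ito (2026) treat full information. These works assume independence or conditional moment bounds, so our results do not contradict them. Lesigne and Volný (2001) showed that martingales with bounded unconditional moments can concentrate much worse than independent sums.

**Best-of-both-worlds.** Bubeck and Slivkins (2012) posed the problem. Their algorithm and that of Auer and Chiang (2016) use the advantage accumulated over a bad arm as a reserve, and so does ours. Auer and Chiang also proved that logarithmic regret is incompatible with $\tilde O(\sqrt T)$ expected regret against adaptive adversaries. Their adversary improves an arm while the algorithm is not watching. Ours is oblivious, concerns pseudo-regret, and exploits the fact that the algorithm must react.

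Our upper bound uses self-bounding (Wei and Luo, 2018; Zimmert and Seldin, 2021) and sequential halving (Karnin, Koren and Somekh, 2013). Entropy weights that grow almost linearly on easy instances appear in Ito, Tsuchiya and Honda (2022).

**Adaptive algorithms.** Trade-offs between worst-case and gap-dependent regret are known when the scale is unknown (Hadiji and Stoltz, 2023; Genalti and Metelli, 2026). They arise because an arm that looks bad may hide large rewards. Here the scale is known, and non-negative losses rule out that mechanism.

## 2 Notations

We write $[n]=\{1,\dots,n\}$, $\triangle_{[K]}$ for the probability simplex, and $\mathbf e_i$ for its vertices. Let $\varphi(u)=u\ln u$ and $H(x)=-\sum_i\varphi(x_i)$. The Bregman divergence of $\varphi$ is $d(v,u)=v\ln(v/u)-v+u$. Put
$$L=\ln(KT)+3,\qquad M=\lceil\log_2K\rceil\le2L.$$
The letter $C$ denotes universal constants. Tildes hide powers of $L$.

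## 3 Problem Setting

There are $K\ge2$ arms. An environment is the law of a random array $(\ell_{t,i})_{t\in[T],i\in[K]}$, drawn independently of the agent's randomness. In round $t$ the agent pulls an arm $i_t$ and sees only $y_t=\ell_{t,i_t}$. Let $\mathcal F_t$ be generated by $(\ell_r,i_r)_{r\le t}$, and let $\mu_t=\mathbb E[\ell_t\mid\mathcal F_{t-1}]$.

**Assumption 3.1.** For all $t$ and $i$, we have $\ell_{t,i}\ge0$ and $\mathbb E[\ell_{t,i}^\alpha]\le\sigma^\alpha$, where $1<\alpha\le2$.

**Definition 3.2 (Pseudo-regret).** $\mathcal R_T=\max_{i\in[K]}\mathbb E\sum_{t\le T}(y_t-\ell_{t,i})$.

Non-negativity implies the truncated non-negativity assumed by Huang et al. (2022). Our lower bounds therefore also hold under their sign condition.

### 3.1 Stochastically Constrained Environments

**Definition 3.3.** The class $\mathsf{Dep}(\Delta)$ consists of the environments that satisfy Assumption 3.1 and have a fixed arm $i^*$ with $\mu_{t,i}-\mu_{t,i^*}\ge\Delta$ almost surely, for all $t$ and all $i\ne i^*$.

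This class is non-empty only if $\Delta\le\sigma$. Put $\rho_t=\mathbb E[\mu_{t,i_t}-\mu_{t,i^*}\mid\mathcal F_{t-1}]\ge0$, so that $\mathcal R_T=\mathbb E\sum_t\rho_t$.

### 3.2 Adversarial Environments

The class $\mathsf{Adv}$ consists of the environments that satisfy Assumption 3.1 and have $\ell_1,\dots,\ell_T$ independent. This is the adversarial model of Huang et al. (2022) with non-negative losses. It contains the class $\mathsf{Det}$ of deterministic arrays with entries in $[0,\sigma]$.

## 4 Lower Bounds

For an adversarial regret level $R$, define
$$\kappa=\Big(\frac R{\Delta T}\Big)^{\frac{\alpha-1}{2\alpha-1}},\qquad \mathcal S(R)=K\sigma^\alpha T(\kappa\Delta T)^{1-\alpha}.$$
Thus $\mathcal S(R)$ is the expression in the abstract. In this section the algorithm may know all parameters.

### 4.1 Algorithms with an Adversarial Guarantee

**Theorem 4.1.** Let $0<\Delta\le\sigma/4$, $\sigma\le R\le\Delta T/64$ and $\kappa\Delta T\ge\sigma(KT)^{1/\alpha}$. There is an environment in $\mathsf{Dep}(\Delta)$, with $\mu_t=(\Delta,2\Delta,\dots,2\Delta)$ for all $t$, on which every algorithm with regret at most $R$ on $\mathsf{Det}$ has
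$$\mathcal R_T\ge2^{-27}\,\mathcal S(R).$$

The quantity $\kappa\Delta T$ is a weighted geometric mean of $\Delta T$ and $R$. So for fixed $K,\alpha,\sigma,\Delta$ and $R\ge\sigma T^{1/\alpha}$, the last hypothesis holds once $T$ is large.

### 4.2 Extending to Algorithms with Both Guarantees

**Theorem 4.2.** Fix $K,\alpha,\sigma$, and let $1\le A=T^{o(1)}$. Suppose an algorithm has

1. regret at most $A\sigma T^{1/\alpha}$ on $\mathsf{Det}$, and
2. regret at most $A\sigma(\sigma/g)^{1/(\alpha-1)}$ on every time-constant array in $\mathsf{Det}$ whose best arm is better than all others by at least $g\ge\sigma/T$.

Then for all large $T$, some environment in $\mathsf{Dep}(\sigma/4)$ gives
$$\mathcal R_T\ge2^{-21}A^{-1}\sigma\,T^{2-\alpha+\frac{(\alpha-1)^2}{2\alpha}}.$$

The published bounds for `HTINF`, and for the algorithms of Cheng et al. (2024), Chen et al. (2025) and Zhao et al. (2025), give both hypotheses with $A$ polylogarithmic in $T$.

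## 5 Analysis of the Lower Bounds

Both theorems follow from one lemma. For $\epsilon>0$ and $j\ge2$, let $\mathsf C_j$ be the time-constant array in which arm $1$ has loss $\Delta$, arm $j$ has loss $(1+\epsilon)\Delta$, and all other arms have loss $2\Delta$.

**Lemma 5.1.** Let $\Delta\le\sigma/4$, $1/T\le\epsilon\le1/16$ and $N\ge1$. Suppose an algorithm has regret at most $\epsilon\Delta T$ on $\mathsf{Det}$, and on each $\mathsf C_j$ it pulls arm $j$ at most $N$ times in expectation. Then
$$\mathcal R_T\ge2^{-19}\epsilon\Delta T\cdot\min\Big\{1,\ \frac{K(\sigma/\Delta)^\alpha}{N^{\alpha-1}},\ \frac{K(\sigma/\Delta)^\alpha}{\epsilon^\alpha T^{\alpha-1}}\Big\}\tag{1}$$
on an environment in $\mathsf{Dep}(\Delta)$ that has $\mu_t=(\Delta,2\Delta,\dots,2\Delta)$ and does not depend on the algorithm.

Sections 5.1 to 5.3 prove the lemma. Put $m=\lceil6\epsilon T\rceil$, so that $m\le7\epsilon T\le T/2$.

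### 5.1 To Force a Switch

For $j\ge2$ and $\tau\in[\lfloor T/2\rfloor]$, define $\mathsf B_{j,\tau}\in\mathsf{Det}$ by changing arm $j$ of $\mathsf C_j$ after round $\tau$. Its loss becomes $0$ in the *window* $(\tau,\tau+m]$, and $\Delta$ after the window.

Run the algorithm on $\mathsf B_{j,\tau}$. Let $P_1$ and $P_2$ count the pulls of $j$ before the window and inside it.

Consider the regret against arm $j$. Each of the first $\tau$ rounds contributes at least $-\epsilon\Delta$. Each window round in which $j$ is not pulled contributes at least $\Delta$. Later rounds contribute at least $0$. Hence
$$\Delta\,\mathbb E[m-P_2]\le\epsilon\Delta T+\epsilon\Delta T/2\le\Delta m/4.$$
Also $\mathbb EP_1\le N$, because $\mathsf B_{j,\tau}$ and $\mathsf C_j$ agree through round $\tau$. Two applications of Markov's inequality give
$$\Pr(P_1\le4N,\ P_2\ge m/2)\ge1/4.\tag{2}$$

### 5.2 To Control the Moments

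Let $q$ be $2^{-16}$ times the minimum in (1). We now define the hard environment.

With probability $1-q$, every loss vector equals $(\Delta,2\Delta,\dots,2\Delta)$. With probability $q$, draw $j\in\{2,\dots,K\}$ and $\tau\in[\lfloor T/2\rfloor]$ uniformly and independently. Then replace the losses of arm $j$ by the independent variables
$$\ell_{t,j}=\begin{cases}(1+\epsilon)\Delta+8N(1-\epsilon)\Delta\cdot\mathrm{Ber}\big(\tfrac1{8N}\big),&t\le\tau,\\[2pt] 4m\Delta\cdot\mathrm{Ber}\big(\tfrac1{2m}\big),&\tau<t\le\tau+m,\\[2pt] 2\Delta,&t>\tau+m.\end{cases}$$
Given the hidden choices, the rounds are independent and each has mean vector $(\Delta,2\Delta,\dots,2\Delta)$. So $\mu_t$ equals this vector.

Fix $t$ and $i\ge2$. Then $\ell_{t,i}\le2\Delta+X_1+X_2$, where $X_1$ and $X_2$ are the Bernoulli terms of the first and second line, taken as zero when that line does not apply. Round $t$ lies in the window with probability at most $m/\lfloor T/2\rfloor\le3m/T$. Therefore
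$$\mathbb EX_1^\alpha\le\frac{2q}K\Delta^\alpha(8N)^{\alpha-1}\le\frac{16q}K\Delta^\alpha N^{\alpha-1},$$
$$\mathbb EX_2^\alpha\le\frac{2q}K\cdot\frac{3m}T\cdot\frac{(4m\Delta)^\alpha}{2m}\le\frac{2352\,q}K\Delta^\alpha\epsilon^\alpha T^{\alpha-1}.$$
By the choice of $q$, both are at most $\sigma^\alpha/16\le(\sigma/4)^\alpha$. Minkowski's inequality gives $\mathbb E\ell_{t,i}^\alpha\le\sigma^\alpha$. So the environment lies in $\mathsf{Dep}(\Delta)$.

### 5.3 Combining All Parts

Condition on the event of probability $q$, on $(j,\tau)$, and on the algorithm's random seed. The run on $\mathsf B_{j,\tau}$ is now deterministic.

The run on the hard environment coincides with it through round $\tau+m$ if the Bernoulli variables vanish at its $P_1+P_2$ pulls of $j$. When $P_1\le4N$, this has probability at least
$$\Big(1-\frac1{8N}\Big)^{4N}\Big(1-\frac1{2m}\Big)^m\ge\frac14.$$
The regret equals $\Delta$ times the expected number of pulls of arms other than $1$. By (2),
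$$\mathcal R_T\ge q\cdot\frac1{16}\cdot\frac{m\Delta}2\ge\frac{q\,\epsilon\Delta T}8.$$
This proves Lemma 5.1. ∎

**Proof of Theorem 4.1.** Take $\epsilon=\kappa/16$ and $N=R/(\epsilon\Delta)\ge1$. Put $\theta=(R/(\Delta T))^{\alpha/(2\alpha-1)}$. Then
$$\theta\kappa=\frac R{\Delta T},\qquad\theta^{\alpha-1}=\kappa^\alpha,\qquad\theta\le64^{-2/3}=\frac1{16}.\tag{3}$$
So $\epsilon\Delta T\ge R\ge\Delta$. Each pull of $j$ on $\mathsf C_j$ costs $\epsilon\Delta$, so all hypotheses of Lemma 5.1 hold.

Since $N=16\theta T$, both denominators in (1) are at most $16\kappa^\alpha T^{\alpha-1}$. By assumption $K\sigma^\alpha T/(\kappa\Delta T)^\alpha\le1$. Hence the minimum in (1) is at least $K\sigma^\alpha T/(16(\kappa\Delta T)^\alpha)$, and the claim follows. ∎

**Proof of Theorem 4.2.** Take $\Delta=\sigma/4$, $\epsilon=T^{-(\alpha-1)/(2\alpha)}$ and $N=A(4/\epsilon)^{\alpha/(\alpha-1)}$. Since $\epsilon T=T^{(\alpha+1)/(2\alpha)}$ exceeds $T^{1/\alpha}$ by a power of $T$, Lemma 5.1 applies for large $T$.

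We have $\epsilon^\alpha T^{\alpha-1}=\epsilon^{-\alpha}$, so the minimum in (1) is at least $\epsilon^\alpha/A$. Thus $\mathcal R_T\ge2^{-21}\sigma T\epsilon^{1+\alpha}/A$, which is the claim. ∎

## 6 Matching Algorithm: `ChordINF`

The lower bound punishes algorithms that switch quickly. FTRL switches slowly if its entropy weight is $\delta t$, but such a weight can cost $\delta T$ in adversarial regret. We reduce this cost as follows.

For $0<a\le1/3$, define
$$\varphi_a(u)=\begin{cases}\varphi(u),&0\le u\le a,\\ \varphi(a)\,\dfrac{1-u}{1-a},&a\le u\le1.\end{cases}$$
This function is convex, because it is the maximum of $\varphi$ and the line through one of its chords. It vanishes at $0$ and $1$, and
$$\max\{\varphi(u),\varphi(a)\}\le\varphi_a(u)\le0.\tag{4}$$

The algorithm first *deposits* copies of $\varphi_a$ on an arm. If the arm's probability later falls below $a$, it *releases* them, that is, replaces them by $\varphi$. From then on that arm's probability moves slowly. If the probability stays at least $a$, the arm keeps being sampled, which makes a gap hard to hide.

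**Algorithm 1: `ChordINF`**

**Input:** $K,\alpha,\sigma$, a rate $\delta>0$, and an exploration level $\theta\le1/3$.

Initialize $Z_0=\sigma^\alpha$, $\hat L_0=0$, and $g_j\equiv0$ for all $j\in[K]$.

Time is divided into *epochs* $n=2,4,8,\dots$. At the start of each epoch, set $U=[K]$. Epoch $n$ has $M$ *stages* $k=2^M,2^{M-1},\dots,2$. Stage $k$ uses $a=\theta/k$ and consists of $n$ deposit rounds followed by $n$ test rounds. If $|U|>k/2$ at the end of stage $k$, set $U=\emptyset$.

In round $t$:

1. In a deposit round, set $g_j\leftarrow g_j+\delta\varphi_a$ for all $j\in U$.
2. With $\gamma_t=Z_{t-1}^{1/\alpha}$, compute
$$x_t=\operatorname*{argmin}_{x\in\triangle_{[K]}}\ \langle\hat L_{t-1},x\rangle+\sum_j\big(\gamma_t\varphi(x_j)+g_j(x_j)\big).$$
3. In a test round, for each $j\in U$ with $x_{t,j}<a$, set $g_j\leftarrow g_j+\delta n(\varphi-\varphi_a)$ and remove $j$ from $U$.
4. Pull $i_t\sim x_t$ and observe $y_t$. Set $\hat\ell_t=(y_t/x_{t,i_t})\mathbf e_{i_t}$ and $\hat L_t=\hat L_{t-1}+\hat\ell_t$.
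5. Set $z_t=y_t^\alpha x_{t,i_t}^{1-\alpha}$ and $Z_t=Z_{t-1}+z_t$.

**Theorem 6.1 (Performance of `ChordINF`).** Let $1/T\le\theta\le1/3$.

1. On $\mathsf{Adv}$,
$$\mathcal R_T\le2(3+\ln K)\,\sigma K^{1-1/\alpha}T^{1/\alpha}+\delta\theta TL.$$
2. On $\mathsf{Dep}(\Delta)$, for every $\Delta\ge160L^2\delta$,
$$\mathcal R_T\le CL^5K\sigma^\alpha T^{2-\alpha}\,\bar\delta^{\,1-\alpha},\qquad\text{where }\bar\delta=\min\{\delta,\ \Delta\theta^{(\alpha-1)/\alpha}\}.$$

**Corollary 6.2 (The trade-off).** Assume the hypotheses of Theorem 4.1, and let $R\ge4(3+\ln K)\sigma K^{1-1/\alpha}T^{1/\alpha}$. Among algorithms with regret at most $R$ on $\mathsf{Adv}$, the minimax regret on $\mathsf{Dep}(\Delta)$ lies between $2^{-27}\mathcal S(R)$ and $CL^7\mathcal S(R)$.

*Proof.* The lower bound is Theorem 4.1. For the upper bound, take $\theta$ as in (3) and $\delta=\kappa\Delta/(160L^2)$. Then $1/T\le\theta\le1/16$, $\delta\theta TL\le R/2$ and $\bar\delta=\delta$. Now apply Theorem 6.1. ∎

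**Remark.** Taking $R=\Delta T/64$ gives the first row of Table 1.

If the gap is unknown, tune $\theta$ and $\delta$ with $\sigma$ in place of $\Delta$. Theorem 6.1 then gives regret at most $CL^7(\sigma/\Delta)^{1/3}\mathcal S(R)$, simultaneously for all $\Delta\ge\sigma(R/(\sigma T))^{(\alpha-1)/(2\alpha-1)}$.

## 7 Regret Analysis of `ChordINF`

Let $\Phi_t(x)=\sum_j(\gamma_t\varphi(x_j)+g_j(x_j))$, with $g_j$ taken after line 3 of round $t$. Set $\Phi_0=0$ and $\gamma_0=0$. Each $g_j$ is a non-negative combination of $\varphi$ and functions $\varphi_a$, with total weight at most $\delta t$. So $\Phi_t$ is convex and vanishes at the vertices. Also $\Phi_{t+1}\le\Phi_t$, and $x_t$ has positive coordinates.

Put $F_t(x)=\langle\hat L_{t-1},x\rangle+\Phi_t(x)$ and $G_t(x)=F_t(x)+\langle\hat\ell_t,x\rangle$. A release leaves the objective convex and does not change it near $x_t$. **Hence $x_t$ still minimizes $F_t$ after the release, with the same value.**

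Define the slack, stability and penalty by
$$D_{t,j}=F_t(\mathbf e_j)-F_t(x_t),\qquad s_t=G_t(x_t)-\min_{\triangle_{[K]}}G_t,\qquad p_t=(\gamma_t-\gamma_{t-1})H(x_t)+\pi_t.$$
Here $\pi_t=-\delta\sum_{j\in U}\varphi_a(x_{t,j})$ in deposit rounds, and $\pi_t=0$ otherwise. All these quantities are non-negative. In stage $k$ we have $|U|\le k\le2K$, so (4) gives
$$\pi_t\le\delta\min\{H(x_t),\ \theta L\}.\tag{5}$$

Call arm $j$ *$\beta$-protected* in round $t$ if the coefficient of $\varphi(x_j)$ in $\Phi_t$ is at least $\beta$. The next two lemmas hold on every sample path and are proved in Appendix A.

**Lemma 7.1 (FTRL decomposition).** For every arm $j$:

- (a) For $t\le T+1$, with the convention $D_{T+1,j}=0$, we have $\sum_{r<t}(y_r-\hat\ell_{r,j})+D_{t,j}\le\sum_{r\le T}(p_r+s_r)$.
- (b) For $t<T$, we have $D_{t+1,j}\ge D_{t,j}+\hat\ell_{t,j}-y_t$.
- (c) For $t\le T$, we have $D_{t,j}\le(\gamma_t+\delta t)\big(1+\ln K+\ln(1/x_{t,j})\big)$.

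**Lemma 7.2 (Stability).**

- (a) In every round, $s_t\le3(\gamma_{t+1}-\gamma_t)$.
- (b) If all arms other than $i$ are $\beta$-protected in round $t$, then $D_{t,i}\ge\beta(1-x_{t,i})$. If in addition $x_{t,i}\ge1/2$, then $s_t\le2z_t\beta^{1-\alpha}$.

Let $Q=\mathbb E\sum_{t\le T}(p_t+s_t)$. The estimates $\hat\ell_t$ are unbiased, so Lemmas 7.1(a) and 7.2(a), together with (5), give
$$\mathcal R_T\le Q\le(3+\ln K)\,\mathbb E\gamma_{T+1}+\delta\theta TL.\tag{6}$$
Moreover,
$$\mathbb Ez_t=\mathbb E\sum_ix_{t,i}^{2-\alpha}\ell_{t,i}^\alpha\le K\sigma^\alpha,\tag{7}$$
so $Q$ is finite.

In Sections 7.1 and 7.2 we assume the hypotheses of Statement 2. Write $S=K\sigma^\alpha T^{2-\alpha}\bar\delta^{1-\alpha}$, and note that $S\ge K\sigma$.

Fix an epoch $n$ that ends before round $T$, and put $b=\bar\delta n$. Let $J$ be the set of rounds of the next epoch that lie in $[T]$, and let $\Gamma=\gamma_{1+\max J}$. Epoch $n$ ends before round $4Mn$, and $\max J<8Mn$. By (7) and $n\le T$,
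$$K\sigma^\alpha n\le Sb^{\alpha-1},\qquad\mathbb E\Gamma^\alpha\le8MSb^{\alpha-1}.\tag{8}$$

### 7.1 To Control the Failure Probability

Say that epoch $n$ *succeeds* if, in every stage $k$, fewer than $k/2$ suboptimal arms remain in $U$ after the test rounds. In that case $U$ is never reset to $\emptyset$, and no suboptimal arm remains after stage $2$. So every suboptimal arm has been released and is $b$-protected throughout $J$.

**Lemma 7.3.** Epoch $n$ fails with probability at most $(1040MS+Q)/b$.

*Proof.* Fix a stage $k$, with $a=\theta/k$. Let $t'$ be its last test round, and let $I$ be the set of its other $n-1\ge n/2$ test rounds. Define the martingale sums
$$\xi_0=\sum_{t\in I}\big(y_t-\langle x_t,\mu_t\rangle\big),\qquad\xi_j=\sum_{t\in I}\mathbb 1[x_{t,j}\ge a]\,(\hat\ell_{t,j}-\mu_{t,j}).$$
Suppose a suboptimal arm $j$ remains in $U$. Then $x_{t,j}\ge a$ in all test rounds, and Lemma 7.1(b) gives
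$$D_{t',j}\ge\sum_{t\in I}(\hat\ell_{t,j}-y_t)\ge\frac{\Delta n}2-\sum_{t\in I}\rho_t-|\xi_0|-|\xi_j|.$$
If also $\Gamma\le b$, then Lemma 7.1(c) gives
$$D_{t',j}\le5M\delta n\cdot2L\le20L^2\delta n\le\Delta n/8.$$
Note that $b\le\Delta n/8$. So if at least $k/2$ suboptimal arms remain, one of the following four events occurs.

1. $\Gamma>b$. By (8), this has probability at most $8MS/b$. The event is the same for all stages.
2. $\sum_{t\in I}\rho_t\ge b$. The sets $I$ of different stages are disjoint, so these probabilities sum to at most $\mathcal R_T/b\le Q/b$.
3. $|\xi_0|\ge b$. Lemma B.1 gives $\mathbb E|\xi_0|^\alpha\le8nK\sigma^\alpha$. By (8), the probability is at most $8S/b$.
4. At least $k/2$ arms $j$ have $|\xi_j|\ge\Delta n/8$.

For the last event, Lemma B.1 gives $\mathbb E|\xi_j|^\alpha\le8n\sigma^\alpha a^{1-\alpha}$. Since $k^{\alpha-1}\le k$ and $b^\alpha\le(\Delta n)^\alpha\theta^{\alpha-1}$,
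$$\Pr\big(|\xi_j|\ge\Delta n/8\big)\le\frac{512\,n\sigma^\alpha k^{\alpha-1}}{(\Delta n)^\alpha\theta^{\alpha-1}}\le\frac{512\,kn\sigma^\alpha}{b^\alpha}.$$
Apply Markov's inequality to the number of such arms. The last event has probability at most $1024Kn\sigma^\alpha/b^\alpha\le1024S/b$. Summing over the $M$ stages proves the lemma. ∎

### 7.2 To Control the Cost of an Epoch

Let $h_t=1-x_{t,i^*}$. Define $Y=1$ if epoch $n$ fails, and $Y=\max_{t\in J}h_t$ if it succeeds.

**Lemma 7.4.** $\mathbb EY^2\le(1040MS+3Q)/b$.

*Proof.* Fix $h\in(0,1)$. On success, let $\tau$ be the first $t\in J$ with $h_t>h$. If there is no such round, or on failure, let $\tau=T+1$.

The event $\{r<\tau\}$ lies in $\mathcal F_{r-1}$, so
$$\mathbb E\sum_{r<\tau}(y_r-\hat\ell_{r,i^*})=\mathbb E\sum_{r<\tau}\rho_r\ge0.$$
Lemma 7.1(a) at time $\tau$ then gives $\mathbb ED_{\tau,i^*}\le Q$. By Lemma 7.2(b), $D_{\tau,i^*}\ge bh$ whenever $\tau\le T$. Hence $\Pr(\text{success},\,Y>h)\le Q/(bh)$. Integrate this against $2h\,dh$ over $(0,1)$, and add the bound of Lemma 7.3. ∎

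The inequality $\ln v\le v-1$ gives
$$H(x_t)\le h_t+h_t\ln(K/h_t)\le h_t\ln(KT)+1/T.\tag{9}$$
If $Y\le1/2$, then Lemma 7.2(b) gives $\sum_{t\in J}s_t\le2\Gamma^\alpha b^{1-\alpha}$. Otherwise Lemma 7.2(a) gives $\sum_{t\in J}s_t\le3\Gamma\le6\Gamma Y$. In both cases, by (9),
$$\sum_{t\in J}(p_t-\pi_t+s_t)\le2L\,\Gamma Y+2\Gamma^\alpha b^{1-\alpha}+\frac1T\sum_{t\in J}(\gamma_t-\gamma_{t-1}).\tag{10}$$
By (8), the middle term has expectation at most $16MS$.

For the first term, use Hölder's inequality and $Y^{\alpha/(\alpha-1)}\le Y^2$. The powers of $b$ from (8) and Lemma 7.4 cancel, leaving
$$\mathbb E[\Gamma Y]\le(8MS)^{1/\alpha}(1040MS+3Q)^{1-1/\alpha}.\tag{11}$$

### 7.3 Combining All Parts

**Adversarial case (Statement 1).** Here $\ell_t$ is independent of $x_t$. So (7) improves to
$$\mathbb Ez_t\le\sigma^\alpha\,\mathbb E\sum_ix_{t,i}^{2-\alpha}\le\sigma^\alpha K^{\alpha-1}.$$
Jensen's inequality gives $\mathbb E\gamma_{T+1}\le2\sigma K^{1-1/\alpha}T^{1/\alpha}$. Substituting into (6) proves the statement.

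**Stochastically constrained case (Statement 2).** We have $\Delta\,\mathbb E\sum_th_t\le\mathcal R_T\le Q$. So (5) and (9) give
$$\mathbb E\sum_t\pi_t\le\frac{\delta L}\Delta Q+\delta\le\frac Q2+S.$$

The first epoch has at most $4M$ rounds. By Lemma 7.2(a) and (7), it contributes at most $L\sigma(1+4MK)\le5LMS$ to $\mathbb E\sum_t(p_t-\pi_t+s_t)$.

There are at most $2L$ later epochs, and each satisfies (10) and (11). The last terms of (10) sum to at most $\gamma_T/T$, whose expectation is at most $K\sigma\le S$.

Add these bounds, move $Q/2$ to the left, and put $Q'=Q+LS$. Since $M\le2L$ and $LS\le Q'$, we obtain
$$Q'\le CL^2(LS)^{1/\alpha}(Q')^{1-1/\alpha}.$$
Because $Q'$ is finite, this gives $\mathcal R_T\le Q'\le C^\alpha L^{2\alpha+1}S$. As $\alpha\le2$, Theorem 6.1 follows. ∎

## 8 Conclusion

For heavy-tailed bandits, the best-of-both-worlds property depends on the moment bound holding given the history. When the bound holds only unconditionally, adversarial regret $R$ multiplies the achievable gap-dependent regret by $(\Delta T/R)^{(\alpha-1)^2/(2\alpha-1)}$. `ChordINF` attains this factor up to logarithms.

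We have not proved a matching upper bound for Theorem 4.2, and we have not optimized the logarithmic factors. Our upper bound also uses non-negativity, so the trade-off for signed losses remains open.

## Appendix A: Formal Analysis of the FTRL Steps

### A.1 Proof of Lemma 7.1

**(a)** Releases in round $t$ do not change the regularizer at $x_t$. So $\Phi_t(x_t)=\Phi_{t-1}(x_t)-p_t$. With $G_0=0$, this gives
$$F_t(x_t)\ge\min G_{t-1}-p_t,\qquad\min G_t=F_t(x_t)+y_t-s_t.$$
By induction, $\min G_t\ge\sum_{r\le t}(y_r-p_r-s_r)$.

For $t\le T$, combine these bounds with $F_t(x_t)=\hat L_{t-1,j}-D_{t,j}$ and $p_r,s_r\ge0$. For $t=T+1$, use $\min G_T\le G_T(\mathbf e_j)=\hat L_{T,j}$.

**(b)** Since $\Phi_{t+1}\le\Phi_t$, we have $F_{t+1}(x_{t+1})\le F_{t+1}(x_t)\le F_t(x_t)+y_t$. Also $F_{t+1}(\mathbf e_j)=F_t(\mathbf e_j)+\hat\ell_{t,j}$. Subtracting gives the claim.

**(c)** Write $\Phi_t(x)=\sum_if_i(x_i)$ and $W=\gamma_t+\delta t$. Since $x_t$ is an interior minimizer, there are subgradients $v_i\in\partial f_i(x_{t,i})$ such that $\hat L_{t-1,i}+v_i$ does not depend on $i$. Hence
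$$D_{t,j}=-v_j+\sum_ix_{t,i}v_i-\Phi_t(x_t).$$
The chord in $\varphi_a$ has slope $a\ln(1/a)/(1-a)\in[0,1]$. So every subgradient of $\varphi$ or $\varphi_a$ at $u\in(0,1)$ lies in $[\ln u,1]$. Thus $-v_j\le W\ln(1/x_{t,j})$ and $v_i\le W$. Finally, (4) gives $-\Phi_t(x_t)\le WH(x_t)\le W\ln K$. ∎

### A.2 Proof of Lemma 7.2

If all arms in a set $P$ are $\beta$-protected, then $F_t(x)-\beta\sum_{j\in P}\varphi(x_j)$ is convex. First-order optimality of $x_t$ therefore gives
$$F_t(w)-F_t(x_t)\ge\beta\sum_{j\in P}d(w_j,x_{t,j})\qquad\text{for all }w\in\triangle_{[K]}.\tag{12}$$
Write $u=x_{t,i_t}$. By definition,
$$s_t=\max_{w\in\triangle_{[K]}}\Big\{\frac{y_t}u(u-w_{i_t})-\big(F_t(w)-F_t(x_t)\big)\Big\}\le y_t\le z_t^{1/\alpha}.\tag{13}$$
Suppose the pulled arm is $\beta$-protected, and put $c=y_t/(u\beta)\ge0$. By (12),
$$s_t\le\max_{v\ge0}\Big\{\frac{y_t}u(u-v)-\beta d(v,u)\Big\}=\beta u(e^{-c}-1+c)\le\beta uc^\alpha=z_t\beta^{1-\alpha},\tag{14}$$
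where we used $e^{-c}-1+c\le\min\{c,c^2\}\le c^\alpha$.

**(a)** Every arm is $\gamma_t$-protected. By (13) and (14),
$$s_t\le z_t\max\{z_t,Z_{t-1}\}^{1/\alpha-1}\le\sqrt2\,z_tZ_t^{1/\alpha-1}\le\sqrt2\,\alpha\big(Z_t^{1/\alpha}-Z_{t-1}^{1/\alpha}\big).$$
The last step is concavity of $Z\mapsto Z^{1/\alpha}$. Since $\sqrt2\,\alpha\le3$, the claim follows.

**(b)** Apply (12) with $P=[K]\setminus\{i\}$ and $w=\mathbf e_i$. Since $d(0,v)=v$, we get $D_{t,i}\ge\beta(1-x_{t,i})$.

If $i_t\ne i$, the stability bound follows from (14). Now let $i_t=i$ and $u\ge1/2$. The log-sum inequality and the bound $\varphi''\ge1$ on $(0,1]$ give
$$\sum_{j\ne i}d(w_j,x_{t,j})\ge d(1-w_i,1-u)\ge(w_i-u)^2/2.$$
By (12) and (13), $s_t\le y_t^2/(2u^2\beta)\le2y_t^2/\beta$. Together with $s_t\le y_t$, this yields $s_t\le2y_t^\alpha\beta^{1-\alpha}\le2z_t\beta^{1-\alpha}$. ∎

## Appendix B: Auxiliary Lemma

**Lemma B.1.** Let $(X_t)$ be adapted to $(\mathcal F_t)$, with finite $\alpha$-th moments for some $1\le\alpha\le2$. Then
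$$\mathbb E\Big|\sum_t\big(X_t-\mathbb E[X_t\mid\mathcal F_{t-1}]\big)\Big|^\alpha\le8\sum_t\mathbb E|X_t|^\alpha.$$

*Proof.* Von Bahr and Esseen (1965) proved that martingale differences $\eta_t$ satisfy $\mathbb E|\sum_t\eta_t|^\alpha\le2\sum_t\mathbb E|\eta_t|^\alpha$ for $1\le\alpha\le2$. Take $\eta_t=X_t-\mathbb E[X_t\mid\mathcal F_{t-1}]$. Minkowski's and Jensen's inequalities give $\mathbb E|\eta_t|^\alpha\le2^\alpha\mathbb E|X_t|^\alpha\le4\,\mathbb E|X_t|^\alpha$. ∎
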